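# Characterizing the Risk-Coverage Trade-off Frontier of Noise-Free Selective Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that may reject inputs can lower its error by giving up coverage. For noise-free labels, the two ends of this trade-off are understood: the VC dimension governs learning without rejections, and the star number governs learning without errors. We characterize the rest of the distribution-free frontier for every concept class. The governing quantity is the *absorption dimension* $D_\eta$, the size of the largest dataset on which the class can fit half of random label noise of rate $\eta$. Our findings are as follows: (1) Error $\varepsilon$ and rejection rate $\alpha$ require $\Omega(D_{\varepsilon/\alpha}/\alpha)$ examples, and $O(D_{\varepsilon/\alpha}\log(1/\alpha)/\alpha)$ examples suffice. Each bound is attained by some class. (2) A finer graph parameter locates the frontier within a universal constant at every sample size. (3) With $n$ examples and $n$ large, coverage collapses once the error budget falls well below $\rho/n$, where the *star rank* $\rho$ can be far smaller than the VC dimension. We also determine the dependence on the confidence parameter.

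## 1 Introduction

In applications such as medical screening, a wrong prediction is much more costly than a referral to an expert. A *selective* classifier may therefore reject an input instead of labeling it (Chow, 1970). When labels are noise-free, the only reason to reject is that the training sample has left the label uncertain. This raises a basic question: *with $n$ examples from a given concept class, how much coverage must be sacrificed to reach a given risk?*

We call the answer the *risk-coverage (RC) frontier*. El-Yaniv and Wiener (2010) set out the problem of characterizing it. They identified the optimal learner at zero risk and enclosed the rest of the curve between upper and lower envelopes. Today both endpoints are known for every class. Without rejections, error $\varepsilon$ takes $\Theta(d/\varepsilon)$ examples, where $d$ is the VC dimension (Haussler et al., 1994). Without errors, the rejection rate is governed by the star number $\mathfrak s$ (Hanneke, 2016).

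In the interior, the endpoint results place the sample complexity between $d/\alpha$ and $\min\{d/\varepsilon,\mathfrak s/\alpha\}$. These bounds can differ by the factor $\alpha/\varepsilon$, which is the entire benefit that rejection might offer. To our knowledge, no characterization of the interior for general classes was known. We provide one, with the following contributions:

- **Characterizing the Frontier at a Fixed Sample Size.** One combinatorial obstruction, which we call a core, determines the frontier within a factor of 40 in both coordinates.
- **Characterizing the Frontier by a Single Dimension.** Our main result shows that the absorption dimension determines the sample complexity up to a factor $\log(1/\alpha)$, and that this factor cannot be removed. We then locate the risk at which coverage declines sharply.
- **Beyond Expectation: High-Confidence Guarantees.** We find the additional cost of confidence $1-\delta$ up to constants.

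## 2 Preliminary

**Notation.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with $|\mathcal H|\ge3$. For finite $S\subseteq\mathcal X$, let $\mathcal H|_S$ be the set of restrictions to $S$. Two restrictions are *neighbors in direction $x$* if they differ only at $x$. A set $F\subseteq S$ is a *flip set* of $h\in\mathcal H$ on $S$ if some $g\in\mathcal H$ differs from $h$, within $S$, exactly on $F$. The star number $\mathfrak s$ (Hanneke and Yang, 2015) is the supremum of $|S|$ such that all singletons of $S$ are flip sets of one $h$. The letters $c,C$ denote positive universal constants. We ignore measurability, which is automatic for countable $\mathcal X$.

**Risk and Coverage Metrics.** A learner, possibly randomized, receives $n$ i.i.d. points from $P$ labeled by a target $h\in\mathcal H$. It returns $f:\mathcal X\to\{0,1,\bot\}$. We set
$$\mathrm{err}(f)=P(f(x)=1-h(x)),\qquad \mathrm{rej}(f)=P(f(x)=\bot).$$
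The coverage is $1-\mathrm{rej}(f)$. When it is at least $1/2$, the risk conditional on acceptance is within a factor of two of $\mathrm{err}(f)$.

**RC Frontier.** We say that $n$ examples *achieve* $(\varepsilon,\alpha)$ if one learner has $\mathbb E\,\mathrm{err}\le\varepsilon$ and $\mathbb E\,\mathrm{rej}\le\alpha$ for all $P$ and $h$. The RC frontier is the Pareto boundary of the achievable pairs, and $m(\varepsilon,\alpha)$ is the least such $n$. We define $m(\varepsilon,\alpha,\delta)$ likewise, requiring $\mathrm{err}\le\varepsilon$ and $\mathrm{rej}\le\alpha$ with probability at least $1-\delta$. Throughout,
$$\eta=\varepsilon/\alpha\in(0,1/2].$$
For larger ratios, replacing rejections by guesses changes the error bound only by a constant factor.

## 3 Characterizing the Frontier at a Fixed Sample Size

We begin with a finite set $S$. A *leave-one-out rule* on $S$ outputs $0$, $1$ or $\bot$ at each $x\in S$, given the labels on $S\setminus\{x\}$. All full proofs are in the Appendix.

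**Definition 1 (Core).** For real $k,\ell>0$, a *$(k,\ell)$-core* on $S$ is a pair of nonempty, possibly overlapping sets $U,V\subseteq\mathcal H|_S$ such that:

- every $u\in U$ has at least $\ell$ neighbors in $V$;
- every $v\in V$ has at least $k$ neighbors in $U$.

Given nonnegative weights on $S$, a *weighted* core replaces the first condition by the requirement that the directions from $u$ into $V$ have total weight at least $\ell$.

**Lemma 1.** *If $S$ has no weighted $(k,\ell)$-core, then some leave-one-out rule makes fewer than $k$ errors, and rejects total weight less than $\ell$, on every labeling in $\mathcal H|_S$.*

**Lemma 2.** *Suppose there is an $(\eta\ell,\ell)$-core on at most $N$ points, where $N\ge2$. If $n$ examples achieve $(\eta\alpha,\alpha)$, in expectation or with confidence $15/16$, then $\ell\le20\alpha\max\{N,2n\}$.*

*Proof Sketch:* Without a core, labelings of low degree can be removed one at a time, and the removal order decides where to reject. Within a core, answering correctly for a target in $U$ causes an error for its neighbor in $V$.

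**Theorem 1.** *Let $n\ge1$. If there is no $(\varepsilon(n+1),\alpha(n+1))$-core on at most $n+1$ points, then $n$ examples achieve $(\varepsilon,\alpha)$. Otherwise they do not achieve $(\varepsilon/40,\alpha/40)$.*

Theorem 1 plays the role that one-inclusion graph density plays in ordinary classification. It still refers to all samples of size $n+1$, so we next look for the counterpart of the VC dimension.

## 4 Characterizing the Frontier by a Single Dimension

### 4.1 The Absorption Dimension

**Definition 2 (Absorption Dimension).** Let $\Xi$ contain each point of a finite set $S$ independently with probability $\eta$. For $h\in\mathcal H$, let $a(\Xi)$ be the size of the largest flip set of $h$ on $S$ that is contained in $\Xi$. The set $S$ is *$\eta$-absorbing* if
$$\mathbb E\,a(\Xi)\ge\eta|S|/2$$
for some $h$. The absorption dimension $D_\eta$ is the supremum of the sizes of $\eta$-absorbing sets.

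In words, we corrupt the labels of $h$ at rate $\eta$. The class must fit half of the corrupted labels on average while keeping every clean label correct. This dimension interpolates between the two known parameters.

**Proposition 1.** $\ \max\{d,\min\{\mathfrak s,\lfloor1/\eta\rfloor\}\}\le D_\eta\le440\min\{d/\eta,\mathfrak s\}$.

Thus $D_{1/2}=\Theta(d)$, and $D_\eta=\Theta(\mathfrak s)$ for $\eta\le1/\mathfrak s$. The next two lemmas relate absorption to cores at every ratio.

**Lemma 3.** *Every nonempty $\eta$-absorbing set $S$ has a subset carrying an $(\eta\ell,\ell)$-core with $\ell=|S|/220$.*

**Lemma 4.** *There is a universal constant $C_0$ such that every $(\eta\ell,\ell)$-core on at most $N$ points satisfies*
$$\ell\le C_0D_\eta\ln(4eN/\ell).$$

*Proof Sketch:* Lemma 3 holds because a small sample reveals little about the unseen noise. Lemma 4 is the main step. If the labelings in $U$ have neighbors in almost all directions, a walk between $U$ and $V$ absorbs most of the noise. A general core may use only a tiny fraction of the directions. We therefore reveal labels gradually and weight each point by its posterior uncertainty. A truncated entropy shows that some batch of points carries an almost complete weighted core.

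**Theorem 2.** *For every class, every $0<\alpha\le10^{-4}$ and every $0<\varepsilon\le\alpha/2$,*
$$c\,\frac{D_{\varepsilon/\alpha}}{\alpha}\ \le\ m(\varepsilon,\alpha)\ \le\ C\,\frac{D_{\varepsilon/\alpha}}{\alpha}\ln\frac1\alpha .$$

Examples 1 and 2 show that neither bound can be improved. The logarithm involves only the rejection rate. At a fixed rejection rate, the characterization is therefore tight up to constants, uniformly over classes and error levels.

### 4.2 The Sharp Decline in Coverage

We now fix the class and let $n$ grow. Let $\mathrm{cov}_n(\kappa)$ be the supremum of $1-\alpha$ such that $n$ examples achieve $(\kappa/n,\alpha)$.

**Definition 3 (Star Rank).** The star rank $\rho$ is the supremum of the integers $k\ge0$ with the following property. For every $b$, there are $h\in\mathcal H$ and $k$ disjoint blocks of $b$ points such that every set with at most one point per block is a flip set of $h$ on their union.

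**Theorem 3.** *Every class falls into one of three cases.*

1. *If $\rho=0$, then $\mathfrak s<\infty$, and $n$ examples achieve $(0,\mathfrak s/(n+1))$.*
2. *If $0<\rho<\infty$, then all limit points of $\eta D_\eta$ as $\eta\to0$ lie in $[\rho,2\rho]$. For every $\kappa>0$,*
$$1-4e\exp\Big(-\frac{\kappa}{2C_0\rho}\Big)\le\liminf_{n}\mathrm{cov}_n(\kappa)\le\limsup_{n}\mathrm{cov}_n(\kappa)\le\sqrt{\frac{8\kappa}{\rho}}.$$
3. *If $\rho=\infty$, which is equivalent to $d=\infty$, then $\mathrm{cov}_n(\kappa)\to0$ for every $\kappa>0$.*

In the second case, coverage passes from nearly one to nearly zero within a constant factor of the risk $\rho/n$.

## 5 Beyond Expectation: High-Confidence Guarantees

Ordinary PAC learning pays $\ln(1/\delta)/\varepsilon$ examples for confidence. A selective learner may pay less, because it can reject every uncertain input. Define
$$\Gamma=\min\Big\{\frac{\ln(1/\delta)}{\eta},\ \mathfrak s+\ln\frac1\delta\Big\}.$$

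**Theorem 4.** *Under the assumptions of Theorem 2, for every $0<\delta\le1/16$,*
$$c\,\frac{D_\eta+\Gamma}{\alpha}\ \le\ m(\varepsilon,\alpha,\delta)\ \le\ C\,\frac{D_\eta\ln(1/\alpha)+\Gamma}{\alpha}.$$

## 6 Examples

### 6.1 Example 1. The Lower Bound Is Attained

**Setting:** $\mathcal H$ consists of the affine halfspaces in $\mathbb R^p$, with $p\ge2$.

Place $b$ points on the unit circle of each of $\lfloor p/2\rfloor$ orthogonal planes. If $F$ has at most one point per circle, then $\{x:\sum_{y\in F}\langle y,x\rangle\ge1\}$ selects exactly $F$. For $b=\lfloor1/\eta\rfloor$, these points are absorbing by inequality (3) in the Appendix. Hence $D_\eta=\Theta(p/\eta)$. Since $O(p/\varepsilon)$ examples suffice without rejection, $m(\varepsilon,\alpha)=\Theta(D_\eta/\alpha)=\Theta(p/\varepsilon)$.

### 6.2 Example 2. The Logarithm Is Necessary

**Setting:** Fix $\alpha\le10^{-4}$ and $k=\lfloor\log_2(1/(40\alpha))\rfloor$. Let $\mathcal X=\mathbb F_2^p$, with $N=2^p$ large. The class consists of the indicators of sets of at most $k$ pairwise orthogonal vectors. Put $\ell=N2^{-k}$, $\eta=k/\ell$ and $\varepsilon=\eta\alpha$.

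Each such set of size $k-1$ has at least $N2^{1-k}-k\ge\ell$ extensions. The sets of sizes $k-1$ and $k$ therefore form a $(k,\ell)$-core. Since $\ell\ge40\alpha N$, Lemma 2 gives $m(\varepsilon,\alpha)\ge\ell/(40\alpha)$. Appendix A.2.10 shows that $D_\eta\le32/\eta$. Consequently,
$$m(\varepsilon,\alpha)\ge\frac{kD_\eta}{1280\,\alpha}\ge c\,\frac{D_\eta}{\alpha}\ln\frac1\alpha.$$

### 6.3 Example 3. Rejection Removes the Cost of Depth

**Setting:** $\mathcal H$ is a fixed ReLU architecture with $W$ parameters and a thresholded output.

The label of each input is determined by the signs of a bounded number of polynomials of bounded degree in the parameters. By Warren's bound (see Goldberg and Jerrum, 1995), there are $O(N^W)$ labelings of $N$ points, with a constant depending on the architecture. The $k$ blocks in Definition 3 carry $(b+1)^k$ labelings, so $\rho\le W$. Theorems 2 and 3 give
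$$\limsup_{\varepsilon\to0}\ \varepsilon\,m(\varepsilon,\alpha)\le CW\ln(1/\alpha).$$
Without rejection this limit is $\Theta(d)$, and $d$ can be $\Omega(WL\log(W/L))$ at depth $L$ (Bartlett et al., 2019). A fixed rejection budget thus removes depth from the leading constant, although the asymptotic regime may begin only at very small $\varepsilon$.

## 7 Related Work

Work on the cost of rejection falls mainly into two groups.

**Zero-error Approaches.** Rivest and Sloan (1988) and Kivinen (1995) studied learners that may abstain but never err. El-Yaniv and Wiener (2010) showed that rejecting the disagreement region of the version space is optimal under this requirement. Hanneke (2016) bounded the mass of that region by $O((\mathfrak s+\log(1/\delta))/n)$.

**Bounded-error Approaches.** El-Yaniv and Wiener (2010) also interpolated between the endpoints by randomization. Zhang and Chaudhuri (2014) used linear programming to maximize coverage subject to an error bound against every hypothesis in a candidate set, which leads to a distribution-dependent complexity measure. Geifman and El-Yaniv (2017) certified the selective risk of a given classifier. For adversarial sequences, Sayedi et al. (2010) and Zhang and Chaudhuri (2016) analyzed the trade-off between mistakes and abstentions, the latter through an extended Littlestone dimension. That theory does not determine the i.i.d. frontier, since even thresholds have infinite Littlestone dimension.

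Several of our tools have precedents. Section 3 adapts the one-inclusion method of Haussler et al. (1994) and the optimality argument of Daniely and Shalev-Shwartz (2014) to two losses. The gradual revelation in Lemma 4 is related to the pinning arguments of Montanari (2008) and Raghavendra and Tan (2012). The conversion to high confidence is due to Aden-Ali et al. (2023), and we include its short proof. The star rank is an analogue of dp-rank in model theory, which is likewise bounded by VC density (see Aschenbrenner et al., 2016).

The new contributions are the absorption dimension, its two-sided comparison with cores, and the resulting characterization of the interior of the frontier.

## 8 Conclusions and Future Work

We characterized the distribution-free RC frontier for noise-free binary classification. At error-to-rejection ratio $\eta$, the difficulty of learning is measured by how much label noise of rate $\eta$ the class can fit. The worst-case gap in this description is exactly of order $\log(1/\alpha)$.

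Our learners are not computationally efficient in general, and the constants are not optimized. Efficient learners for specific classes, and the frontier under noisy labels, remain open.

## A Appendix

We first describe the learner and then give the proofs.

### A.1 From leave-one-out rules to learners

Fix a leave-one-out rule on every set of at most $n+1$ points. At a test point $x$, the learner outputs the known label if $x$ occurs in the sample. Otherwise it applies the rule of $\{x_1,\dots,x_n,x\}$. This learner ignores the order of the sample.

Suppose each rule makes at most $k$ errors and $\ell$ rejections on every realizable labeling. By exchangeability of the $n+1$ points, the learner achieves $(k/(n+1),\ell/(n+1))$.

The *cautious* rule rejects whenever the other labels do not determine the missing one. It makes no errors and at most $\mathfrak s$ rejections.

### A.2 Proofs

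#### A.2.1 Proof of Lemma 1

*Proof.* Start with $U=V=\mathcal H|_S$ and apply the following operations for as long as possible.

- Delete from $U$ an element $u$ whose directions into the current $V$ weigh less than $\ell$. Mark the corresponding ordered pairs $(u,v)$ as *left*.
- Delete from $V$ an element $v$ with fewer than $k$ neighbors in the current $U$. Mark the corresponding ordered pairs $(u,v)$ as *right*.

There is no core, so both sets become empty. Every ordered pair of neighbors receives exactly one mark.

If the labels outside $x$ determine the label at $x$, the rule outputs it. Otherwise they leave two neighboring candidates. If some ordering $(u,v)$ of these is marked right, fix such an ordering and output $u(x)$. If both orderings are marked left, reject.

An error on the labeling $g$ comes from a right pair $(g',g)$, and there are fewer than $k$ of these. A rejection comes from a left pair $(g,g')$, and their directions weigh less than $\ell$. ∎

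#### A.2.2 Proof of Lemma 2

*Proof.* Since $|\mathcal H|\ge3$, two hypotheses agree at one point and differ at another. They give a $(1,1)$-core on two points, which can replace any core on a single point. So assume that the core lives on $S$ with $2\le|S|\le N$.

Let $\Pi$ be the set of neighboring pairs in $U\times V$. Then $|\Pi|\ge\ell|U|$ and $|\Pi|\ge\eta\ell|V|$. Choose $x_0\in S$ that is the direction of at most half of these pairs. Put $M=\max\{N,2n\}$. Give mass $1/M$ to each point of $S\setminus\{x_0\}$ and the remaining mass to $x_0$.

Take $(u,v)\in\Pi$ with direction $x\ne x_0$. The sample misses $x$ with probability at least $1/2$, and then the targets $u$ and $v$ produce the same data. Hence
$$\Pr\nolimits_u(f(x)\ne u(x))+\Pr\nolimits_v(f(x)=u(x))\ge1/2.$$
Sum over these pairs, and let $\deg$ count pairs in $\Pi$. For fixed $u$, the first terms total at most $\deg(u)/16+(1+\eta)\alpha M$. For fixed $v$, the second terms total at most $\deg(v)/16+\eta\alpha M$. Both bounds hold under either type of guarantee. Therefore
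$$\frac{|\Pi|}4\le\frac{|\Pi|}8+\frac32\alpha M|U|+\eta\alpha M|V|\le|\Pi|\Big(\frac18+\frac{5\alpha M}{2\ell}\Big).$$
This gives $\ell\le20\alpha M$. ∎

#### A.2.3 Proof of Theorem 1

*Proof.* The first claim follows from Lemma 1 with unit weights and Appendix A.1. If the core exists and $(\varepsilon/40,\alpha/40)$ is achieved, Lemma 2 gives $\alpha(n+1)\le\alpha n$, a contradiction. ∎

#### A.2.4 Proof of Lemma 3

*Proof.* Let $h$ witness absorption and put $t=\eta|S|$. Suppose no subset carries the stated core. Fix the rule of Lemma 1 on each subset.

Draw $\Xi$. Let $F\subseteq\Xi$ be a largest flip set, and let $g$ be $h$ flipped on $F$. Independently, let $B$ contain each point of $S$ with probability $1/12$. Predict each $x\notin B$ from $g|_B$ using the rule of $B\cup\{x\}$. Let $N_{\rm e}$ and $N_{\rm r}$ count the resulting errors and rejections.

The law of $B\cup\{x\}$ given $x\notin B$ equals the law of $B$ given $x\in B$. The first event is 11 times as likely as the second. Summing over $x$ gives
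$$\mathbb EN_{\rm e}<11\eta\ell,\qquad\mathbb EN_{\rm r}<11\ell.$$

Within $S\setminus B$, let $K_\bot$ be the rejected set and $K_1$ the set where $1-h(x)$ is predicted. Put $K=K_\bot\cup K_1$. Every point of $K_1\setminus\Xi$ or of $F\setminus(B\cup K)$ is an error.

Condition on $B$ and $\Xi\cap B$. The pair $(K_\bot,K_1)$ is determined by $F\cap B$, so it belongs to a fixed list of at most $2^{|\Xi\cap B|}$ pairs. For each fixed pair, the variable
$$Y=(3/2)^{|\Xi\cap K|}\;2^{-|K_1\setminus\Xi|}\;e^{-\eta|K_\bot|/2}$$
has mean at most one. Indeed, each point of $K_\bot$ contributes a factor $(1+\eta/2)e^{-\eta/2}\le1$ to the mean, and each point of $K_1$ contributes $1/2+\eta\le1$.

Bound the realized $Y$ by the sum over the list and apply Jensen's inequality. This gives $\mathbb E\ln Y\le(t/12)\ln2$. Dividing by $\ln(3/2)$ and rearranging,
$$\mathbb E|\Xi\cap K|\le t/6+2\,\mathbb EN_{\rm e}+2\eta\,\mathbb EN_{\rm r}.$$
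Consequently,
$$t/2\le\mathbb E|F|\le t/12+\mathbb EN_{\rm e}+\mathbb E|\Xi\cap K|<t/4+55\eta\ell=t/2,$$
which is a contradiction. ∎

#### A.2.5 Proof of Lemma 4

*Proof.* Write $D=D_\eta$ and assume it is finite. A shattered point is absorbing, so $D\ge1$.

**Step 1: Almost complete weighted cores absorb noise.** Let a finite set $A$ have weights $r_x\in[0,\eta]$ with total $R>0$. We claim that if $A$ has a weighted $(R/16,7R/8)$-core $(U,V)$, then $R\le600\eta D$.

Put $\theta=1/300$. During the time interval $[0,\theta]$, let each $x$ arrive according to an independent Poisson process of rate $r_x$. Let $\Xi$ be the set of points that arrive, and put $p_x=\Pr(x\in\Xi)\le\theta r_x$. Independently, place each $x$ in a set $Z$ with probability
$$\frac{p_x(1-\eta)}{\eta(1-p_x)}\le\theta.$$
Let $S=\Xi\cup Z$. Then $\Pr(x\in S)=p_x/\eta$, so $\eta\,\mathbb E|S|\le\theta R$. Given $S$, the set $\Xi$ contains each point of $S$ independently with probability $\eta$.

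Start a walk at a fixed $u_0\in U$. Suppose $x$ arrives while the walk is at $u\in U$. Ignore it unless $u(x)=u_0(x)$ and flipping $x$ leads to some $v\in V$. In that case, do the following.

1. Move to $v$ and call $x$ *absorbed*.
2. Go through the non-absorbed directions from $v$ into $U$ in a fixed order, inspecting whether each belongs to $Z$.
3. Follow the first direction outside $Z$. If there is none, the walk is *stuck* and stays at $v$.

Let $J$ be the number of absorbed points. They remain flipped relative to $u_0$, and every other flipped point lies outside $Z$. On $S$, the final labeling therefore gives a flip set of $u_0$ that is contained in $\Xi$ and has size at least $J$.

Clearly $\mathbb EJ\le\theta R$. Let $G$ count the distinct points of $Z$ found by inspection. Given the past, a first inspection of a point finds it in $Z$ with probability at most $\theta$. There are at most $G+J$ first inspections. Hence $\mathbb EG\le\theta\,\mathbb E(G+J)$, and so $\mathbb EG\le\mathbb EJ$. Getting stuck requires $J+G\ge R/16$. By Markov's inequality, this has probability at most $32\theta$.

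The current labeling always differs from $u_0$ on at most $2J$ points, whose weight is at most $2\eta J\le J$. At every time, the expected rate of absorption is thus at least
$$\tfrac78R(1-32\theta)-\theta R\ge\tfrac34R.$$
Integrating over time gives $\mathbb EJ\ge\frac34\theta R$.

On the other hand, $\mathbb E[J\mid S]\le\eta|S|/2$ if $S$ is not absorbing. If $S$ is absorbing, then $\mathbb E[J\mid S]\le\eta|S|\le\eta|S|/2+\eta D/2$. Thus $\frac34\theta R\le\frac12\theta R+\frac12\eta D$, which proves the claim.

**Step 2: Uncertainty decreases within a batch.** Keep $A$ and its weights. Let $g\in\mathcal H|_A$ be random with any law, and put $q_x=\Pr(g(x)=1\mid g|_{A\setminus\{x\}})$. Then
$$\sum_{x\in A}\mathbb E\min\{q_x,1-q_x,r_x\}\le\tfrac{15}{16}R+40\eta D.\tag{1}$$
If $R\le600\eta D$, this holds because the left side is at most $R$.

Otherwise, charge $1$ for an error and $r_x$ for a rejection at $x$. Step 1 and Lemma 1 give a rule whose total cost is at most $R/16+7R/8$ on every labeling. Given the other labels, its expected cost at $x$ is at least $\min\{q_x,1-q_x,r_x\}$. This proves (1).

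**Step 3: A truncated entropy.** Now let $(U,V)$ be the core in the statement of the lemma. We may assume that it lives on exactly $N$ points, so $\ell\le N$. Draw $g$ with probability $\mu(g)/W$, where
$$\mu=\mathbf 1_U+\eta\mathbf 1_V,\qquad W=|U|+\eta|V|.$$
Give the points independent uniform times $T_x\in[0,1]$, and set $B_p=\{x:T_x\le p\}$. Define
$$q_x(p)=\Pr\big(g(x)=1\ \big|\ (T_y)_{y\ne x},\ g|_{B_p\setminus\{x\}}\big).$$
This process is a martingale in $p$ and is independent of $T_x$. Put
$$\phi(q)=\min\{q,1-q,\eta\},\qquad\psi(q)=\phi(q)\ln\frac{e\eta}{\phi(q)},$$
$$\Phi(p)=\sum_x\mathbb E\,\phi(q_x(p)),\qquad\Psi(p)=\sum_x\mathbb E\,\psi(q_x(p)),$$
with $\psi(0)=\psi(1)=0$. Both $\phi$ and $\psi$ are nonnegative and concave, so $\Phi$ and $\Psi$ are nonnegative and nonincreasing.

An unordered pair of neighbors with $u\in U$ and $v\in V$ contributes
$$\frac{\min\{\mu(u),\ \mu(v),\ \eta(\mu(u)+\mu(v))\}}{W}\ge\frac\eta W$$
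to $\Phi(1)$. There are at least $\frac12\max\{\ell|U|,\eta\ell|V|\}\ge\ell W/4$ such pairs. Hence $\Phi(p)\ge\Phi_0:=\eta\ell/4$ for all $p$. Jensen's inequality for $z\mapsto z\ln(e\eta/z)$ then gives
$$\Psi(p)\le\Phi(p)\ln\frac{e\eta N}{\Phi(p)}\le\Lambda\,\Phi(p),\qquad\Lambda:=\ln\frac{4eN}{\ell}.$$

**Step 4: Each batch lowers the entropy.** Let $\gamma=1280\eta D/\Phi(p)$ and suppose $p+\gamma\le1$. We show that
$$\Psi(p)-\Psi(p+\gamma)\ge\Phi(p)/2048.\tag{2}$$
Write $r_x=\phi(q_x(p))$ and $r'_x=\phi(q_x(p+\gamma))$. Condition on all the times and on $g|_{B_p}$. This fixes $A=B_{p+\gamma}\setminus B_p$ and its weights $r_x$. Applying (1) to the conditional law of $g$ and averaging,
$$\mathbb E\sum_{x\in A}(r_x-r_x')_+\ge\frac1{16}\,\mathbb E\sum_{x\in A}r_x-40\eta D.$$
The event $x\in A$ has probability $\gamma$ and is independent of $(r_x,r'_x)$. Therefore
$$\sum_x\mathbb E(r_x-r'_x)_+\ge\frac{\Phi(p)}{16}-\frac{40\eta D}{\gamma}=\frac{\Phi(p)}{32}.$$

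For $q\in(0,1)$ and $q'\in[0,1]$, we have
$$\psi(q)+\psi'(q)(q'-q)-\psi(q')\ge\frac{(\phi(q)-\phi(q'))_+^2}{2\phi(q)}.$$
To see this, note that the left side is nonnegative. If the right side is positive, symmetry lets us assume $q'=\phi(q')<\phi(q)\le q$. The function $\psi$ is continuously differentiable on $(0,1)$, with $-\psi''(z)=1/z$ on $(0,\eta)$. So the left side is at least $\int_{q'}^{\phi(q)}(z-q')\,dz/z$, which is at least the right side.

Apply this with $q=q_x(p)$ and $q'=q_x(p+\gamma)$. The linear term has mean zero. If $q\in\{0,1\}$, then $q'=q$ almost surely and the contribution is zero. By Cauchy-Schwarz,
$$\Psi(p)-\Psi(p+\gamma)\ge\sum_x\mathbb E\frac{(r_x-r'_x)_+^2}{2r_x}\ge\frac{(\Phi(p)/32)^2}{2\Phi(p)},$$
which is (2).

**Step 5: Counting batches.** Starting from $p=0$, take the steps of Step 4 until the next one would pass $1$. Put $\gamma_0=1280\eta D/\Phi_0=5120D/\ell$.

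For $i\ge0$, consider the steps that start with $\Phi(p)\in[2^i\Phi_0,2^{i+1}\Phi_0)$. At the first of them, $\Psi\le2^{i+1}\Lambda\Phi_0$. Each lowers $\Psi$ by at least $2^i\Phi_0/2048$, so there are at most $4096\Lambda$ of them. Each has length at most $2^{-i}\gamma_0$.

Summing over $i$ and adding the final, untaken step gives $1<(8192\Lambda+1)\gamma_0$. Since $\Lambda\ge1$, the lemma holds with $C_0=5120\cdot8193$. ∎

#### A.2.6 Proof of Proposition 1

*Proof.* Shattered sets are absorbing, so $D_\eta\ge d$. A block of $b\le1/\eta$ points meets $\Xi$ with probability
$$1-(1-\eta)^b\ge\eta b/2.\tag{3}$$
Hence a star on at most $1/\eta$ points is absorbing.

For the upper bound, take the core supplied by Lemma 3. An element of $U$ has at least $\ell$ neighbors, so $\ell\le\mathfrak s$. The neighbor graph on $U\cup V$ has minimum degree at least $\eta\ell$. A family of VC dimension at most $d$ spans at most $d$ edges per vertex (Haussler et al., 1994), so $\eta\ell\le2d$. Substituting $\ell=|S|/220$ finishes the proof. ∎

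#### A.2.7 Proof of Theorem 2

*Proof.* Let $S$ be a nonempty absorbing set, and suppose $n$ examples achieve $(\varepsilon,\alpha)$. Lemmas 3 and 2, with $N=2|S|$, give
$$|S|/220\le40\alpha\max\{|S|,n\}.$$
Since $40\alpha<1/220$, we obtain $n\ge|S|/(8800\alpha)$. Taking the supremum over $S$ proves the lower bound. The same argument applies with confidence $15/16$.

If $\alpha(n+1)>C_0D_\eta\ln(4e/\alpha)$, Lemma 4 excludes the core in Theorem 1. This proves the upper bound. ∎

#### A.2.8 Proof of Theorem 3

*Proof.* By definition, $\rho=0$ exactly when $\mathfrak s<\infty$. The cautious rule then gives the first case. Taking $b=1$ shows that $\rho\le d$, and arbitrarily large shattered sets give $\rho=\infty$.

**Step 1: The limit points of $\eta D_\eta$.** Let $0<\rho<\infty$. By (3), $D_\eta\ge\rho\lfloor1/\eta\rfloor$.

For the other direction, suppose there are $\beta>0$, a sequence $\eta\to0$, and $\eta$-absorbing sets $S$ with $t=\eta|S|\ge2\rho+\beta$. Proposition 1 gives $t\le440d$. For a sufficiently large fixed integer $J$,
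$$\mathbb E\big[|\Xi|\,\mathbf 1\{|\Xi|>J\}\big]\le(t^2+t)/J\le\beta/4.$$
Since $\mathbb E\,a(\Xi)\ge\rho+\beta/2$, it follows that $\Pr(\rho<a(\Xi)\le J)\ge\beta/(4J)$. Along a subsequence, one fixed $j>\rho$ therefore satisfies $\Pr(a(\Xi)=j)\ge\beta/(4J^2)$. By a union bound, there are at least $\eta^{-j}\beta/(4J^2)$ flip sets of size $j$. This is at least a fixed positive multiple of $|S|^j$, and $|S|\to\infty$.

Erdős (1964) proved that, for fixed $j$, $b$ and $\zeta>0$, every $j$-uniform hypergraph with $N$ vertices and at least $\zeta N^j$ edges contains a complete $j$-partite hypergraph with parts of size $b+1$, provided $N$ is large enough. Apply this to the flip sets, and discard one point from each part. On the remaining $jb$ points, every set with at most one point per part is a flip set. Since $b$ is arbitrary, $\rho\ge j$, a contradiction.

**Step 2: Achieving high coverage.** Fix $\alpha\in(0,1)$ with $\kappa>2C_0\rho\ln(4e/\alpha)$, and put $\eta=\kappa/(n\alpha)$. For large $n$, Step 1 gives $\alpha(n+1)>C_0D_\eta\ln(4e/\alpha)$. Lemma 4 and Theorem 1 show that $(\kappa/n,\alpha)$ is achieved.

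**Step 3: Forcing low coverage.** Take $k$ blocks as in Definition 3, where $1\le k\le\rho$ is finite. Let $P$ be uniform on their $kb$ points. Independently in each block, the target flips one point or none, with the $b+1$ options equally likely.

With probability at least $1-2n/(kb)$, the test point is unseen and no flipped label has been seen in its block. Both labels then have posterior probability at least $1/(b+1)$. Any learner achieving $(\kappa/n,\alpha)$ therefore satisfies
$$1-\alpha\le\frac{2n}{kb}+\frac{(b+1)\kappa}{n}.$$
With $b=\lceil n\sqrt{2/(\kappa k)}\rceil$, the right side tends to $\sqrt{8\kappa/k}$. Take $k=\rho$ in the second case, and let $k\to\infty$ in the third. ∎

#### A.2.9 Proof of Theorem 4

*Proof.* **Upper bound.** Let $n$ be even. For $n/2\le t<n$, let $f_t$ be the classifier of Appendix A.1 trained on the first $t$ examples. Consider either loss, errors or rejections, and suppose its leave-one-out count is at most $M$ on all sets of at most $n$ points. Let $\xi_t\in\{0,1\}$ be the loss of $f_t$ at $x_{t+1}$, and let $e_t$ be its population loss.

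Condition on the multiset of the first $t+1$ points and on all later points. This fixes the later losses, while $\Pr(\xi_t=1)\le2M/n$. Hence $\mathbb E\,2^{\sum\xi_t}\le e^M$.

Conditioning forward in time gives $\mathbb E[2^{-\xi_t}\mid x_1,\dots,x_t]\le e^{-e_t/2}$. Hence $\mathbb E[2^{-\sum\xi_t}e^{\sum e_t/2}]\le1$. By Cauchy-Schwarz, $\mathbb E\,e^{\sum e_t/4}\le e^{M/2}$. With probability at least $1-\delta/2$, the average of the $e_t$ is therefore at most
$$\frac{4M+8\ln(2/\delta)}{n}.$$

Output a label if more than half of the $f_t$ output it, and reject otherwise. The error is at most twice the average error. The rejection rate is at most twice the sum of the two averages.

Suppose $\alpha n/32>C_0D_\eta\ln(128e/\alpha)$. Lemmas 4 and 1 give rules with at most $\varepsilon n/32$ errors and $\alpha n/32$ rejections. If also $\varepsilon n\ge64\ln(2/\delta)$, the two averages are at most $\varepsilon/4$ and $\alpha/4$, which suffices. Alternatively, the cautious rule succeeds with $C(\mathfrak s+\ln(1/\delta))/\alpha$ examples. The better of the two learners gives the bound.

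**Lower bound.** The term $D_\eta/\alpha$ was obtained in Appendix A.2.7.

Take two hypotheses that agree at $x_0$ and differ at $x_1$. Give $x_1$ mass $2\alpha$ and $x_0$ the rest. If $x_1$ is unseen, every output fails for at least one of the two targets. Hence $(1-2\alpha)^n\le2\delta$, which gives $n\ge c\ln(1/\delta)/\alpha$.

Next take a star on $x_0,\dots,x_s$ with center $h$ and $s\ge1$. Let $P$ give mass $8\alpha/s$ to each of $x_1,\dots,x_s$ and the rest to $x_0$. Suppose $n\le s/(32\alpha)$. Under the target $h$, a uniformly chosen $x_i$ with $i\ge1$ is seen with probability at most $1/4$. It has $f(x_i)\ne h(x_i)$ with probability at most $\delta+(\alpha+\varepsilon)/(8\alpha)\le1/4$. So for some fixed $i$, with probability at least $1/2$, the point $x_i$ is unseen and receives the label $h(x_i)$.

Now flip the target at $x_i$, and mix $P$ with a point mass of weight $2\varepsilon$ at $x_i$. Samples that avoid $x_i$ keep their labels, and their probabilities are multiplied by $(1-2\varepsilon)^n$. Thus $\delta\ge(1-2\varepsilon)^n/2$. We conclude that
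$$n\ge c\min\{(\mathfrak s-1)/\alpha,\ \ln(1/\delta)/\varepsilon\}.$$
Together with $n\ge c\ln(1/\delta)/\alpha$, this yields $n\ge c\,\Gamma/\alpha$ after adjusting the constant. ∎

#### A.2.10 Proof of the dimension bound in Example 2

*Proof.* Suppose $S$ is absorbing with $t=\eta|S|\ge32$. Then $|S|\ge32N/(k2^k)$ and $t\le k2^k$. All $o(1)$ terms below are uniform in $S$ as $N\to\infty$ with $k$ fixed.

The matrix $((-1)^{x\cdot y})$ has operator norm $\sqrt N$. For any $f_1,f_2:S\to[0,1]$, it follows that
$$\Big|\sum_{x,y\in S}f_1(x)f_2(y)\big(\mathbf 1\{x\cdot y=0\}-\tfrac12\big)\Big|\le\tfrac12\sqrt N\,|S|=o(|S|^2).$$
In a $j$-tuple with $j\le k$, replace the orthogonality indicators by $1/2$ one pair at a time, holding the other coordinates fixed. This shows that the fraction of pairwise orthogonal tuples in $S^j$ is $2^{-j(j-1)/2}+o(1)$.

Let $\omega$ be the largest size, capped at $k$, of a pairwise orthogonal subset of $\Xi$. A union bound gives
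$$\Pr(\omega\ge j)\le t^j2^{-j(j-1)/2}+o(1).$$
The main term is at most $2^{-j}$ when $j\ge2\log_2t+3$. Hence $\mathbb E\,\omega\le2\log_2t+4+o(1)$.

A flip set lies in the union of the supports of $h$ and another hypothesis. Therefore, for large $N$,
$$\mathbb E\,a(\Xi)\le\eta k+\mathbb E\,\omega\le2\log_2t+5.$$
For $t\ge32$, this is less than $t/2$, contradicting absorption. Thus $D_\eta\le32/\eta$. ∎
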